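# A short proof of the evenly convex hull formula in general topological vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vicente-Pérez and Volle proved that the evenly convex hull of an extended real-valued function on a real topological vector space equals its Γ-regularization on the evenly convex hull of its domain, and equals $+\infty$ elsewhere. We give a shorter proof of this theorem in the same generality. It rests on the observation that an affine function is a minorant exactly when its graph misses the strict epigraph, so the orientation of a separating hyperplane never has to be determined. Improper functions need no separate treatment. The same lemma also yields their characterization of $\varepsilon$-subdifferentiability at points where the function is finite.

**Keywords:** Evenly convex function, affine minorant, strict epigraph, Γ-regularization.

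**Mathematics Subject Classification (2020):** 52A07, 26B25, 90C25.

## 1 Introduction

Intersections of open halfspaces were named *evenly convex sets* by Fenchel [3], who used them to extend polarity beyond closed convex sets. Rodríguez and Vicente-Pérez [8] studied the functions on $\mathbb{R}^n$ whose epigraphs are of this kind, and conjugacies for such functions on locally convex spaces were developed in [5, 10]. The monograph [2] surveys the finite-dimensional theory.

Vicente-Pérez and Volle [9] related even convexity to Moreau's Γ-regularization [6] without assuming local convexity or properness. Their main result [9, Thms. 4.1 and 4.2] is the formula
$$\operatorname{eco} h = h^\Gamma + i_{\operatorname{eco}(\operatorname{dom} h)},$$
together with the corresponding characterization of evenly convex functions. They separate a point from the epigraph, find the sign of the last coefficient of the separating functional by going to infinity along a vertical ray, and use that sign to solve the separation inequality. The recent set-valued version in [1, Thm. 2] follows the same pattern.

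In this note we dispense with the sign by solving the *equation* of the hyperplane instead. The solution is an affine function whose graph misses the strict epigraph, and such a function is a minorant by definition. This gives one short lemma from which the hull formula follows directly, with the characterization of evenly convex functions as its fixed-point case.

The theorem and its consequences below are due to [9], and only the simplification is claimed here. The view of non-vertical hyperplanes as graphs of affine functions is classical [7, §12]. The description of even convexity by hyperplanes that miss a set goes back to [3] (see also [4]). The use of $\operatorname{eco}(\operatorname{dom} h)$ to exclude vertical hyperplanes is taken from [9], and the importance of this set was noticed earlier in [5, 8]. No result of these works is used in our proofs.

Section 2 contains the definitions and the lemma. Section 3 completes the proof of the main theorem and compares it with the original one. Sections 4 and 5, which that proof does not need, recover from the same lemma the results of [9] on subdifferentiability, on even convexity at a point, and on perturbational duality.

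## 2 Affine graphs in the product space $X\times\mathbb{R}$

Let $X$ be a real topological vector space with topological dual $X^*$. The continuous linear functionals on $X\times\mathbb{R}$ are the maps $(x,r)\mapsto\langle x^*,x\rangle+sr$ with $(x^*,s)\in X^*\times\mathbb{R}$. In $\overline{\mathbb{R}}:=\mathbb{R}\cup\{\pm\infty\}$ we agree that $\sup\emptyset=-\infty$ and $(-\infty)+(+\infty)=+\infty$. For $h:X\to\overline{\mathbb{R}}$, put $\operatorname{dom}h:=\{x: h(x)<+\infty\}$ and
$$\operatorname{epi}h:=\{(x,r)\in X\times\mathbb{R}: h(x)\le r\},\qquad \operatorname{epi}_s h:=\{(x,r)\in X\times\mathbb{R}: h(x)<r\}.$$
The *Γ-regularization* $h^\Gamma$ is the supremum of the continuous affine functions $a:X\to\mathbb{R}$ with $a\le h$. For $A\subset X$, the *indicator function* $i_A$ and the *valley function* $v_A$ equal $0$ and $-\infty$, respectively, on $A$. Both equal $+\infty$ off $A$.

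An *open halfspace* of $X$ or of $X\times\mathbb{R}$ is a set $\{z:\ell(z)<\alpha\}$, with $\ell$ a continuous linear functional and $\alpha\in\mathbb{R}$. We allow $\ell=0$, so the empty set and the whole space are included. A set is *evenly convex* if it is an intersection of open halfspaces, and $\operatorname{eco}A$ is the intersection of all open halfspaces containing $A$. Thus
$$\bar z\notin\operatorname{eco}A\iff \text{some continuous linear }\ell\text{ satisfies }\ell(z-\bar z)<0\text{ for all }z\in A. \tag{1}$$
Indeed, if $\ell<\alpha$ on $A$ and $\alpha\le\ell(\bar z)$, then $\ell<\ell(\bar z)$ on $A$. For the converse, take $\alpha=\ell(\bar z)$. As in [9], we write $\Delta h:=\operatorname{eco}(\operatorname{dom}h)$.

A function is *evenly convex* if its epigraph is. A continuous affine function $a$ is evenly convex, because $\operatorname{epi}a$ is the intersection of the open halfspaces $\operatorname{epi}_s(a-\varepsilon)$, $\varepsilon>0$. So is $v_C$ for an evenly convex set $C\subset X$, because $\operatorname{epi}v_C=C\times\mathbb{R}$. The epigraph of a supremum is the intersection of the epigraphs. Hence the supremum of all evenly convex minorants of $h$ is evenly convex. It is the *evenly convex hull* $\operatorname{eco}h$.

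**Lemma 2.1.** *Let $h:X\to\overline{\mathbb{R}}$, $\bar x\in\Delta h$ and $\bar r\in\mathbb{R}$. The following are equivalent:*

*(i) $(\bar x,\bar r)\notin\operatorname{eco}(\operatorname{epi}_s h)$.*

*(ii) $a(\bar x)=\bar r$ for some continuous affine function $a\le h$.*

*Proof.* (i) ⇒ (ii) By (1), there is $(x^*,s)\in X^*\times\mathbb{R}$ such that
$$\langle x^*,x-\bar x\rangle+s(r-\bar r)<0\quad\text{whenever } h(x)<r\in\mathbb{R}. \tag{2}$$
If $s=0$, then $\langle x^*,x-\bar x\rangle<0$ on $\operatorname{dom}h$, contrary to $\bar x\in\Delta h$. So we may define
$$a(x):=\bar r-s^{-1}\langle x^*,x-\bar x\rangle .$$
For every $x\in X$, the left-hand side of (2) vanishes at $r=a(x)$, so $h(x)<a(x)$ is impossible. Thus $a\le h$, and $a(\bar x)=\bar r$.

(ii) ⇒ (i) The open halfspace $\operatorname{epi}_s a$ contains $\operatorname{epi}_s h$ but not $(\bar x,\bar r)$. □

**Example 2.1.** The hypothesis $\bar x\in\Delta h$ cannot be dropped. For $h=i_{(0,+\infty)}$ on $\mathbb{R}$, the strict epigraph is an open quadrant. It is evenly convex and does not contain $(0,1)$, yet every affine minorant $a$ of $h$ has $a(0)\le0$.

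## 3 The evenly convex hull via affine graphs

We can now prove the main theorem. Only the implication (i) ⇒ (ii) of the lemma is needed.

**Theorem 3.1** ([9, Thm. 4.2]). *For every $h:X\to\overline{\mathbb{R}}$,*
$$\operatorname{eco}h=h^\Gamma+i_{\Delta h}=\max\{h^\Gamma,v_{\Delta h}\}.$$

*Proof.* The last two expressions define the same function $g$, equal to $h^\Gamma$ on $\Delta h$ and to $+\infty$ elsewhere. It is the supremum of $v_{\Delta h}$ and the continuous affine minorants of $h$. All of these are evenly convex minorants of $h$, so $g\le\operatorname{eco}h$.

Suppose that $g(\bar x)<\bar r<(\operatorname{eco}h)(\bar x)$ for some $(\bar x,\bar r)\in X\times\mathbb{R}$. Then $\bar x\in\Delta h$, and the evenly convex set $\operatorname{epi}(\operatorname{eco}h)$ contains $\operatorname{epi}_s h$ but not $(\bar x,\bar r)$. Lemma 2.1 gives $\bar r\le h^\Gamma(\bar x)=g(\bar x)$, a contradiction. □

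**Corollary 3.2** ([9, Thm. 4.1]). *For $h:X\to\overline{\mathbb{R}}$, the following are equivalent:*

*(i) $h$ is evenly convex.*

*(ii) $h=h^\Gamma$ on $\Delta h$.*

*(iii) $h=h^\Gamma+i_{\Delta h}=\max\{h^\Gamma,v_{\Delta h}\}$.*

*Proof.* Since $h=+\infty$ off $\Delta h$, Theorem 3.1 shows that each statement means $h=\operatorname{eco}h$. □

**Remark 3.1.** Our proof shares with [9] the easy inequality $g\le\operatorname{eco}h$, the use of (1) to produce the function $a$, and the exclusion of $s=0$. The following steps of [9, Thms. 4.1 and 4.2] are no longer present:

- the separate treatment of the cases $\operatorname{dom}h=\emptyset$ and $h\equiv-\infty$ on $\Delta h$;
- the limit $r\to+\infty$ that determines the sign of $s$;
- the use of that sign to solve the separation inequality, and the passage from the resulting inequality on the epigraph to one between functions;
- the second separation argument, in two cases, for (ii) ⇒ (i) of Corollary 3.2;
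- the passage from the characterization to the hull formula through the monotonicity of $f\mapsto f^\Gamma$ and $f\mapsto\Delta f$.

The one step added is the substitution $r=a(x)$ in (2).

## 4 Subdifferentiability and even convexity at a point

Let $\varepsilon\ge0$ and $h(\bar x)\in\mathbb{R}$. The *$\varepsilon$-subdifferential* $\partial_\varepsilon h(\bar x)$ is the set of $x^*\in X^*$ for which $h(\bar x)-\varepsilon+\langle x^*,\cdot-\bar x\rangle$ is a minorant of $h$. In [9] the next result has a separation argument of its own. Here it is a case of the lemma.

**Corollary 4.1** ([9, Thm. 3.1]). *Let $h:X\to\overline{\mathbb{R}}$ be finite at $\bar x$, and let $\varepsilon\ge0$. The following are equivalent:*

*(i) $\partial_\varepsilon h(\bar x)\ne\emptyset$.*

*(ii) Every $r\in\mathbb{R}$ with $(\bar x,r)\in\operatorname{eco}(\operatorname{epi}_s h)$ satisfies $r>h(\bar x)-\varepsilon$.*

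*(iii) $(\bar x,h(\bar x)-\varepsilon)\notin\operatorname{eco}(\operatorname{epi}_s h)$.*

*Proof.* Statement (i) says that some continuous affine minorant of $h$ takes the value $h(\bar x)-\varepsilon$ at $\bar x$. As $\bar x\in\Delta h$, Lemma 2.1 gives (i) ⇔ (iii). Subtracting nonnegative constants from such a minorant produces every value $r\le h(\bar x)-\varepsilon$ at $\bar x$, so the lemma also gives (i) ⇒ (ii). Finally, (ii) ⇒ (iii) is immediate. □

The next two results are obtained in [9] through recession cones and ascending sets. Neither notion is needed here.

**Corollary 4.2** (cf. [9, Cors. 2.4 and 2.7]). *Let $h:X\to\overline{\mathbb{R}}$ and $\operatorname{epi}_s h\subset K\subset\operatorname{epi}h$. Then*
$$\operatorname{epi}_s(\operatorname{eco}h)\subset\operatorname{eco}K\subset\operatorname{epi}(\operatorname{eco}h). \tag{3}$$
*In particular, if $K$ is evenly convex, then so is $h$.*

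*Proof.* The second inclusion holds because $\operatorname{epi}(\operatorname{eco}h)$ is evenly convex and contains $K$. For the first, let $(\operatorname{eco}h)(x)<r\in\mathbb{R}$. By Theorem 3.1, $x\in\Delta h$ and $h^\Gamma(x)<r$. Hence no continuous affine minorant of $h$ takes the value $r$ at $x$, and Lemma 2.1 gives $(x,r)\in\operatorname{eco}(\operatorname{epi}_s h)\subset\operatorname{eco}K$.

If $K=\operatorname{eco}K$, then (3) gives $\operatorname{epi}_s(\operatorname{eco}h)\subset\operatorname{epi}h$, that is, $h\le\operatorname{eco}h$. □

**Corollary 4.3** ([9, Thm. 2.8]). *Let $h:X\to\overline{\mathbb{R}}$ and $x\in X$. Then $h(x)=(\operatorname{eco}h)(x)$ if and only if $\operatorname{epi}h$ and $\operatorname{eco}(\operatorname{epi}h)$ have the same intersection with $\{x\}\times\mathbb{R}$.*

*Proof.* Necessity follows from $\operatorname{epi}h\subset\operatorname{eco}(\operatorname{epi}h)\subset\operatorname{epi}(\operatorname{eco}h)$. Conversely, if the two intersections agree, then (3) with $K=\operatorname{epi}h$ gives $h(x)\le r$ for every real $r>(\operatorname{eco}h)(x)$. Hence $h(x)\le(\operatorname{eco}h)(x)$, and the reverse inequality always holds. □

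## 5 Application to perturbational duality

Let $U$ be a set and $F:U\times X\to\overline{\mathbb{R}}$. The primal problem with parameter $x\in X$ has the value $h(x):=\inf_{u\in U}F(u,x)$. Its dual is to maximize over $x^*\in X^*$ the function
$$q_x(x^*):=\inf_{y\in X}\{h(y)-\langle x^*,y-x\rangle\}.$$
For real $r$, the inequality $r\le q_x(x^*)$ says that $r+\langle x^*,\cdot-x\rangle\le h$. Therefore $\sup q_x=h^\Gamma(x)\le h(x)$. Consider the subsets of $X\times\mathbb{R}$
$$\Omega:=\{(x,r):F(u,x)\le r\text{ for some }u\in U\},\qquad \Omega_s:=\{(x,r):F(u,x)<r\text{ for some }u\in U\}.$$
They satisfy $\operatorname{epi}_s h=\Omega_s\subset\Omega\subset\operatorname{epi}h$.

**Corollary 5.1** ([9, Thms. 6.1 and 6.3]).

*(i) If $\Omega$ is evenly convex and $x\in\Delta h$, then $h(x)=\sup q_x$.*

*(ii) If $\Omega_s$ is evenly convex and $x\in\operatorname{dom}h$, then $h(x)=\max q_x$.*

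*Proof.* (i) By Corollary 4.2, $h$ is evenly convex, so Corollary 3.2 applies.

(ii) If $h(x)=-\infty$, then $q_x\equiv-\infty$ and every $x^*$ is optimal. Otherwise $(x,h(x))\notin\Omega_s=\operatorname{eco}(\operatorname{epi}_s h)$, and Lemma 2.1 provides a continuous affine $a\le h$ with $a(x)=h(x)$. Its linear part $x^*$ satisfies $q_x(x^*)\ge h(x)\ge\sup q_x$. □
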